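# A linear-time algorithm for maximum st-flow in a one-way cylindrical grid with polynomially bounded capacities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic $O(n)$-time word-RAM algorithm for maximum st-flow in a diagonal grid drawn on a cylinder, with $s$ and $t$ at opposite ends. Arcs point towards $t$ and have integer capacities of size $n^{O(1)}$; their reverses have infinite capacity. Earlier methods take $O(n\log\log n)$ time on these networks. For polynomially bounded integer data, the same algorithm finds the diagonal of a min-plus product of band Monge matrices in linear time, and solves weighted cyclic string alignment in time proportional to the product of the string lengths. The question for general planar graphs remains open.

## 1 Introduction

Can a maximum st-flow in a planar graph be found in linear time? If $s$ and $t$ share a face, it can. In 1981, Hassin [10] reduced that case to one shortest-path computation in the dual, and in 1997 Henzinger et al. [12] made that computation linear.

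The other case has resisted. In 1983, Reif [18] gave a divide-and-conquer algorithm for the undirected minimum cut, and in 1985 Hassin and Johnson [11] extended it to produce the flow. With [12], both take $O(n\log n)$ time. In 2006, Borradaile and Klein [2] reached that bound for directed graphs by saturating leftmost paths; see also Erickson [5]. In 2011, Italiano et al. [13] lowered the undirected bound to $O(n\log\log n)$. Mozes et al. [17] observed that their method also applies to directed dual cycles that cross a suitable path only once.

Linear bounds have required small numbers. Eisenstat and Klein [4] obtained one in 2013 for unit capacities. The recent near-linear algorithm for general graphs [20] allows large capacities but carries polylogarithmic factors.

The same gap appears in sequence comparison. Fuchs, Kedem and Uselton [7] in 1977, and Maes [15] in 1990, used the same divide-and-conquer to align cyclic sequences, paying a logarithmic factor over ordinary alignment. Schmidt [19] removed the factor for small integer costs.

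### 1.1 The remaining factor

We study the following networks. For $k,m\ge2$, the *one-way cylindrical grid* has nodes $(i,j)$ with $0\le i\le 2m-1$, $j\in\mathbb Z_{2k}$, and $i+j$ even. Its arcs go from $(i,j)$ to $(i+1,j\pm1)$. The nodes with $i=0$ are merged into $s$, and those with $i=2m-1$ into $t$. Each arc has a finite capacity and its reverse has infinite capacity, so the flow on an arc may be negative. A cut is finite exactly when no arc enters its source side.

The dual is layered, and a minimum cut is a smallest diagonal entry in a min-plus product of Monge matrices. In this setting the method of [13], which builds on [6], has two stages:

1. Multiply the layers in groups of polylogarithmic size, by repeated doubling.
2. Run Reif's algorithm on the shorter chain, reading only a few entries of each matrix.

Each doubling writes up to $\Theta(n)$ numbers, and there are $\Theta(\log\log n)$ doublings. One can make the first stage cheaper by rounding the numbers and packing many into a word. But then it must be repeated to recover the lost bits, and the saving disappears.

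### 1.2 The new result

All our algorithms are deterministic and run on a word RAM with $\Theta(\log n)$-bit words.

**Theorem 1.1.** *In a one-way cylindrical grid with $n$ arcs, whose capacities are nonnegative integers of size $n^{O(1)}$, a maximum st-flow and a minimum st-cut can be found in $O(n)$ time.*

**Theorem 1.2.** *Consider $\ell$ Monge matrices of order $m$ and bandwidth $b$, where $1\le b<m$, and let $n=\ell mb$. If the finite entries are integers of absolute value $n^{O(1)}$, the diagonal of the min-plus product can be found in $O(n)$ time, together with a certificate as defined in Section 2.*

**Corollary 1.3.** *Consider strings of lengths $1\le n_1\le n_2$. Suppose the insertion, deletion and substitution costs are nonnegative integers of size $n_2^{O(1)}$, each available in constant time. Then the edit distances from all rotations of the shorter string to the longer one can be found in $O(n_1n_2)$ time.*

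To our knowledge, none of these bounds was known for polynomially large numbers. They fall short of the opening question. The proof uses both the infinite reverse capacities and the regularity of the grid, and we have not extended it to all planar graphs or to real capacities. The constants are far too large for practice.

In outline, the algorithm is this:

> repeatedly replace each group of layers by one matrix that approximates its slacks with small relative error, and solve the shorter chain recursively.

The main point is that the repetitions can share their work. We divide each approximating matrix into tiles. In any round, all but a small fraction of the tiles have slacks of a single order of magnitude. Such a tile contains significant information for only a few orders of magnitude, so it is computed only a few times, however the potentials move.

Several ingredients are borrowed: refinement through reduced costs [8], which Karczmarz [14] applied to dense distance graphs; the description of a Monge matrix by its densities [3, 9]; monotone matrix searching [1]; and table lookup on small blocks [16].

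Section 2 presents the algorithm. Section 3 derives the running time from Theorem 3.1, whose proof occupies Section 4. Definitions and standard subroutines are collected in Section 5.

## 2 Algorithm

We write $\otimes$ for the min-plus product. For a matrix $M$ and an integer row vector $\alpha$, the *slack matrix* is
$$M^\alpha[u,v]=\alpha[u]+M[u,v]-(\alpha\otimes M)[v].$$
It is nonnegative, it has a zero in every column, and
$$(A\otimes B)^\alpha=A^\alpha\otimes B^{\alpha\otimes A}.\tag{1}$$
We call $\alpha$ a *certificate* for $M$ if the diagonal of $M^\alpha$ is zero. In that case the diagonal of $M$ is $(\alpha\otimes M)-\alpha$.

**Definition 2.1.** *An $\varepsilon$-model of $M$ at $\alpha$ is an integer Monge matrix $\tilde M$ of the same bandwidth such that $M-\varepsilon M^\alpha\le\tilde M\le M$ throughout the band.*

Fix $w=\lceil c\log_2 n\rceil$, where the constant $c$ is large enough for Invariant 2.2 below. Then fix a sufficiently large constant $q_{\min}$. Each recursive call has a parameter $q\ge q_{\min}$, a power of two, which determines
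$$b=q^{11},\qquad h=44\log_2q,\qquad \beta=\lceil w/q^3\rceil,\qquad p=(2h+1)\beta.$$
The call receives matrices of bandwidth $b$. A product of $2^h$ of them has bandwidth $(q^5)^{11}$.

**Main algorithm:**

1. Let $q$ be the least power of two such that $q\ge q_{\min}$ and $q^{11}$ is at least the input bandwidth.
2. Widen the matrices to bandwidth $q^{11}$, and pad the chain so that its length is a power of two.
3. Pack the matrices (Section 5.3) and return CERTIFY$(M_1,\dots,M_\ell;q)$.

To widen a matrix, give the newly proper cells a sufficiently large polynomial density. By Lemma 4.1, this preserves the old entries and makes the new ones as large as we wish. To pad the chain, append matrices with entries $\Omega|u-v|$ for a large polynomial $\Omega$. These changes preserve the diagonal of the product and increase none of its entries. So a certificate for the new product is a certificate for the old one. The quantity $n=\ell mb$ grows by a constant factor.

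**CERTIFY**$(M_1,\dots,M_\ell;q)$, where $P=M_1\otimes\dots\otimes M_\ell$:

1. If $\ell<2^h$ or $q^4\ge w$, return the vector given by $\alpha[1]=0$ and $\alpha[u+1]=\alpha[u]+P[u,u+1]-P[u+1,u+1]$.
2. Divide the chain into groups of $2^h$ consecutive matrices. Call their products $N_1,\dots,N_{\ell'}$. These are never written down.
3. Set $\alpha=0$.
4. Repeat Steps 5–7 exactly $q^3$ times, then return $\alpha$.
5. Set $\alpha_0=\alpha$ and compute $\alpha_i=\alpha_{i-1}\otimes N_i$ for each $i$.
6. For each $i$, build a $2^{-\beta}$-model $\tilde N_i$ of $N_i$ at $\alpha_{i-1}$, using Theorem 3.1.
7. Set $\alpha=$ CERTIFY$(\tilde N_1,\dots,\tilde N_{\ell'};q^5)$.

One execution of Steps 5–7 is a *round*. Let $\|M\|$ be the largest absolute value of a finite entry of $M$.

**Invariant 2.2.** *All finite entries, vector coordinates, slacks and sums of densities that arise have absolute value less than $2^w$.*

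*Proof.* By Theorem 3.1, the sum $S=\sum_j\|M_j\|$ at most doubles from a call to its children. The recursion has depth at most $\log_2 n$, so $S=n^{O(1)}$ throughout. Every vector we use comes from zero or from a staircase (Section 4.1), followed by multiplication with part of a chain. Its coordinates are therefore $O(mS)$. A sum of densities of one matrix is $O(m^2S)$. The resulting exponents do not depend on $c$. □

**Invariant 2.3.** *If the recursive calls return certificates, then after $r$ rounds $P^\alpha[u,u]<2^{w-r\beta}$ for every $u$.*

*Proof.* Invariant 2.2 gives the case $r=0$. Consider a round that starts with $\alpha$ and ends with $\alpha'$, and let $\tilde P$ be the product of its models. Along any path, passing from $N_i$ to $\tilde N_i$ removes at most a $2^{-\beta}$ fraction of the slack of step $i$. By (1),
$$P[u,u]-\tilde P[u,u]\le2^{-\beta}P^\alpha[u,u].$$
Since $\tilde P\le P$ and $\alpha'$ certifies $\tilde P$,
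$$(\alpha'\otimes P)[u]\ge(\alpha'\otimes\tilde P)[u]=\alpha'[u]+\tilde P[u,u].$$
Hence $P^{\alpha'}[u,u]\le P[u,u]-\tilde P[u,u]\le 2^{-\beta}P^\alpha[u,u]$. □

**Corollary 2.4.** CERTIFY *returns a certificate for $P$.*

*Proof.* Step 1 returns the vector of the staircase $(1,1),(1,2),(2,2),(2,3),\dots$, which is a certificate by Lemma 4.1. Otherwise use induction on the recursion. After $q^3$ rounds the diagonal slacks are nonnegative integers less than 1. □

## 3 Analysis

The following theorem implements Step 6. It is proved in Section 4.

**Theorem 3.1.** *Let $q\ge q_{\min}$ and $q^4<w$. Let $N$ be the product of $2^h$ given $q$-packed Monge matrices of bandwidth $b$. Suppose $q^3$ vectors arrive one at a time, with numbers bounded as in Invariant 2.2. For each vector we can produce a $q^5$-packed $2^{-\beta}$-model $\tilde N$ of $N$ at that vector, with $\|\tilde N\|\le2\|N\|$. The total time for all the vectors is $O(2^hmb\,(\log q)^3/q)$.*

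Thus all $q^3$ models together cost less than the $2^hmb$ term that the group contributes to $n$.

**Claim 3.2.** *Apart from its recursive calls, a call with parameter $q$ takes $O(n(\log q)^3/q)$ time.*

*Proof.* The product $\ell mb$ equals $n$ in every call. By Lemma 5.1, Step 1 takes $O((n/b)\log^2(2\ell b))$ time. The logarithm is $O(\log q)$ if $\ell<2^h$, and is $O(q^4)$ if $q^4\ge w$. In both cases the time is $O(n/q)$. Step 5 takes $O((n/b)\log b)$ time per round. For Step 6, sum Theorem 3.1 over the groups. □

*Proof of Theorem 1.2.* Let $q_i$ be the parameter at depth $i$, so $q_{i+1}=q_i^5$. The number of calls at depth $i$ is at most
$$\prod_{j<i}q_j^3\le q_i^{3(1/5+1/25+\cdots)}=q_i^{3/4}.$$
The total time is $O\big(n\sum_i(\log q_i)^3/q_i^{1/4}\big)=O(n)$. Preparing the input and the tables takes $O(n)$ time, as does reading off the diagonal from the certificate. □

*Proof of Theorem 1.1.* The faces of the grid correspond to the pairs $(i,j)$ with $0\le i\le2m-1$ and $i+j$ odd. In each unit square $[i,i+1]\times[j,j+1]$, one diagonal is an arc and the other joins two faces. Direct the second diagonal from column $j$ to column $j+1$, and let its length be the capacity of the arc. Keep separate copies of the faces in columns $0$ and $2k$.

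Let $M_j[u,v]$ be the distance from face $(2u-1,2j-2)$ to face $(2v-1,2j)$. This matrix has bandwidth 1. It is Monge, because the paths for $(u,u+1)$ and $(u+1,u)$ share their middle face and can exchange halves. Compute a certificate $\alpha$ for $P=M_1\otimes\dots\otimes M_k$, and let $\lambda=\min_uP[u,u]$.

Give the faces in column 0 the potentials $\alpha$, and extend these to all columns by shortest-path distances. Face $(2u-1,2k)$ receives $\alpha[u]+P[u,u]$. Lower this to $\alpha[u]+\lambda$. On each arc, send the potential of the head of its dual arc minus the potential of the tail. This respects the capacities.

At a node $(i,j)$ other than $s$ and $t$, both the inflow and the outflow equal the potential of face $(i,j+1)$ minus that of face $(i,j-1)$, plus $\lambda$ if $j=0$. So flow is conserved. The flow out of $s$ telescopes to $\lambda$.

One more shortest-path computation gives a closed dual path $(y_j,j)_j$ of length $\lambda$. The set $\{(i,j):i<y_j\}$ contains $s$ and not $t$. No arc enters it, and the arcs leaving it are those crossed by the path. It is a cut of capacity $\lambda$, so both the flow and the cut are optimal. □

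*Proof of Corollary 1.3.* Take the usual alignment graph of the doubled shorter string against the longer one. Its nodes are $(i,j)$ for $0\le i\le2n_1$ and $0\le j\le n_2$. We need the distances from $(i,0)$ to $(i+n_1,n_2)$. Extend each row in both directions by arcs of length zero, and subdivide each substitution arc.

For $0\le d\le2n_1+n_2$, layer $d$ holds node $(i,d-i)$ at index $2i$. It holds the midpoint of the substitution arc out of $(i,d-i-1)$ at index $2i+1$. Arcs between layers have the forms $(2i,2i)$, $(2i,2i+1)$, $(2i,2i+2)$ and $(2i+1,2i+2)$. Append $n_1$ layers whose arcs $(u,u-2)$ have length zero. The required distances now run from index $2i$ in the first layer to index $2i$ in the last.

The arcs between two consecutive layers lie on a staircase within bandwidth 2. Give the other positions of that staircase a prohibitively large length, and give all proper cells a still larger density. By Lemma 4.1, this defines a Monge matrix in which every absent arc is prohibitively long. Theorem 1.2 applies with $m=O(n_1)$ and $\ell=O(n_2)$. □

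## 4 Reusable tiles

### 4.1 Staircases

Let $M$ be Monge of bandwidth $a$, with densities $D$. A *staircase* $\sigma$ is a path of positions in the band from $(1,1)$ to $(m,m)$, each step going one row down or one column right. Let $\sigma_j$ be the row in which it passes from column $j$ to column $j+1$.

Each step introduces one new row or column. So there are unique vectors $\alpha_\sigma,\gamma_\sigma$ with $\alpha_\sigma[1]=0$ such that
$$M^\sigma[u,v]:=\alpha_\sigma[u]+M[u,v]-\gamma_\sigma[v]$$
vanishes on $\sigma$.

**Lemma 4.1.** *For $(u,v)$ in the band,*
$$M^\sigma[u,v]=\sum_{j<v}\ \sum_{u\le i<\sigma_j}D(i,j)\;+\;\sum_{j\ge v}\ \sum_{\sigma_j\le i<u}D(i,j).\tag{2}$$
*At most one double sum is nonempty, and it ranges over at most $4a^2$ cells, all proper. In particular, $M^\sigma$ is the slack matrix of $\alpha_\sigma$. Conversely, any integer values on $\sigma$ and any nonnegative integer densities determine a unique Monge matrix.*

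*Proof.* Row $u$ meets $\sigma$ at some position $(u,v_0)$, where $M^\sigma$ is zero. We have $\sigma_j\le u$ for $j<v_0$ and $\sigma_j\ge u$ for $j\ge v_0$. The increment of $M^\sigma$ from column $j$ to column $j+1$ is zero in row $\sigma_j$, and it drops by $D(i,j)$ from row $i$ to row $i+1$. Summing increments between $v_0$ and $v$ gives (2).

At most $2a$ values of $j$ occur. For each, rows $u$ and $\sigma_j$ are in the band in both columns $j$ and $j+1$. So the cells between these rows are proper, and there are at most $2a$ of them. By (2), $M^\sigma$ is nonnegative. It has a zero in every column, so $\gamma_\sigma=\alpha_\sigma\otimes M$.

For the converse, use (2) as a definition. The coefficient of $D(i,j)$ is the indicator of a quadrant that avoids $\sigma$. That indicator has density 1 at cell $(i,j)$ and density 0 elsewhere. □

**Lemma 4.2 (Choosing a staircase).** *Let $M$ be a product of $\ell$ Monge matrices of equal bandwidth with constant-time access. Given $\alpha$, we can find a staircase $\sigma$ with $M^\sigma\le2M^\alpha$, together with its vectors, in $O(m\ell\log^3(2a))$ time.*

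*Proof.* Write $R=M^\alpha$. Lemma 5.1 gives a nondecreasing function $r$ with $R[r(j),j]=0$. Let
$$\delta_j(u)=R[u,j+1]-R[u,j]$$
wherever at least one of the two entries is finite. This is nonincreasing in $u$, and $\delta_j(r(j))\ge0\ge\delta_j(r(j+1))$.

Let $\pi_j$ be the last row of $[r(j),r(j+1)]$ with $\delta_j\ge0$. If $\pi_j=r(j+1)$, then $\delta_j(\pi_j)=0$ and we set $\sigma_j=\pi_j$. Otherwise let $\sigma_j$ be whichever of $\pi_j$ and $\pi_j+1$ has the smaller $|\delta_j|$. That value is finite because $a\ge1$. Since $r(j)\le\sigma_j\le r(j+1)$, these rows define a staircase. Moreover,
$$\delta_j(u)\ge|\delta_j(\sigma_j)|\ \text{ for }u<\sigma_j,\qquad-\delta_j(u)\ge|\delta_j(\sigma_j)|\ \text{ for }u>\sigma_j.$$

Suppose $(u,v)$ is to the right of $\sigma$, and let $(u,v_0)$ be the last position of $\sigma$ in row $u$. Then $\sigma_j>u$ for $j\ge v_0$, so
$$M^\sigma[u,v]=\sum_{j=v_0}^{v-1}\big(\delta_j(u)-\delta_j(\sigma_j)\big)\le2\sum_{j=v_0}^{v-1}\delta_j(u)\le2R[u,v].$$
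Positions to the left are symmetric.

We find all the $\pi_j$ by simultaneous binary searches. Each interval has $O(a)$ rows, and the intervals are in order, so the positions probed in one step form a monotone sequence. Thus $O(\log(2a))$ applications of Lemma 5.1 suffice. One more evaluates $M$ on $\sigma$. □

The *height* $H$ of a proper cell is the largest value of $M^\sigma$ at its four corners. Heights depend on the staircase; densities do not.

**Lemma 4.3.** *Suppose $M^\sigma\le2M^\alpha$, and let the integers $\tilde D$ satisfy $\max(0,D-\eta H)\le\tilde D\le D$ at every proper cell. The matrix $\tilde M$ that agrees with $M$ on $\sigma$ and has densities $\tilde D$ satisfies*
$$0\le M-\tilde M\le4a^2\eta M^\sigma.$$
*Hence it is an $8a^2\eta$-model of $M$ at $\alpha$.*

*Proof.* Consider a cell that occurs in (2) for $(u,v)$. At each corner of that cell, the terms of (2) form a subset of the terms for $(u,v)$. So the cell has height at most $M^\sigma[u,v]$. Now subtract (2) for $\tilde M$ from (2) for $M$. □

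### 4.2 One round

We turn to the setting of Theorem 3.1. Since $q^4<w$, we have $\beta>q$. By the choice of $q_{\min}$, every bandwidth $a\le q^{55}$ therefore satisfies
$$200a^2\le2^\beta.\tag{3}$$

Place the $2^h$ matrices at the leaves of a complete binary tree. Each node stands for the product of the leaves below it. A node at level $y$ has bandwidth $a=2^yb$, where leaves are at level 0.

A round begins by passing vectors down the tree. The root receives the vector of the round. When a node $C=A\otimes B$ receives a vector, it chooses a staircase $\sigma$ by Lemma 4.2. It passes $\alpha_A=\alpha_\sigma$ to $A$ and $\alpha_B=\alpha_\sigma\otimes A$ to $B$. These computations are exact and read only the leaves. By (1),
$$C^\sigma=A^{\alpha_A}\otimes B^{\alpha_B}.$$

Models are then built from the leaves up. Let $\varepsilon_y=2^{2\beta y-p}$, so that $\varepsilon_0=2^{-p}$ and $\varepsilon_h=2^{-\beta}$.

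**Invariant 4.4.** *Each node at level $y$ produces a $q$-packed $\varepsilon_y$-model of its matrix at the vector it received.*

A leaf is its own model. For the rest of this section, fix a node $C=A\otimes B$ at level $y\ge1$. Let $a$ be its bandwidth and let $\varepsilon=\varepsilon_{y-1}$. Note that $2^{-p}\le\varepsilon\le1/8$. From the model $\tilde A$ of the left child, define
$$\hat A[u,x]=\alpha_A[u]+\tilde A[u,x]-(\alpha_A\otimes A)[x],$$
and define $\hat B$ in the same way. These matrices are nonnegative, Monge and $q$-packed. They satisfy
$$(1-\varepsilon)A^{\alpha_A}\le\hat A\le A^{\alpha_A},\qquad(1-\varepsilon)B^{\alpha_B}\le\hat B\le B^{\alpha_B}.\tag{4}$$

An integer array $F$ on a set of band positions is an *estimate* if $(1-4\varepsilon)C^\sigma\le F\le C^\sigma$ there. For example, $\hat A\otimes\hat B$ is an estimate.

**Lemma 4.5.** *Let $F$ be an estimate on the corners of a proper cell. Let $D_F$ be its density there and $H_F$ its largest corner value. Let $\tilde D$ be the result of rounding (Section 5.3) the number*
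$$\max\big(0,\;D_F-\lfloor16\varepsilon H_F\rfloor\big).$$
*Then $\max(0,D-25\varepsilon H)\le\tilde D\le D$.*

*Proof.* Each corner has an error between $0$ and $4\varepsilon H$, so $|D_F-D|\le8\varepsilon H\le16\varepsilon H_F$. As $D_F-D$ is an integer, the upper bound follows. For the lower bound, the estimate loses at most $8\varepsilon H$ and the subtraction at most $16\varepsilon H$. Rounding loses at most $2^{-p}D\le\varepsilon H$, since $D\le H$ by (2). □

### 4.3 Good and bad tiles

Cut the cells into square *tiles* of side $T=a/q^7$, allowing shorter tiles at the bottom and right borders. Each tile is a union of blocks. We ignore tiles with no position in the band. The others lie on $O(q^7)$ diagonals of tiles and have total perimeter $O(mq^7)$.

Before the first round, we compute $C[u,v]$ at every tile corner in the band. We also compute the least index $x(u,v)$ minimizing $A[u,x]+B[x,v]$. This takes $O(q^7)$ applications of Lemma 5.1, one per diagonal. For a tile inside the band, the four corner values give its *mass* $\mu$, the sum of its densities.

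In each round we assign every position a *class*. A band position has class 0 if $C^\sigma$ is zero there. If
$$2^{(j-1)\beta}\le C^\sigma[u,v]<2^{j\beta}\qquad(1\le j\le q^3),$$
its class is $j$ or $-j$, according as the first or second double sum in (2) is nonempty. Positions to the right and left of the band have classes $q^3+1$ and $-q^3-1$, respectively. By (2), the class never decreases as we move up or right.

A tile is *good* if its lower left and upper right corners have the same class, and *bad* otherwise. A good tile lies inside the band, and all its positions have the same class.

**Lemma 4.6 (Bad tiles).** *In one round, the bad tiles contain $O(q^3Tm)$ cells. An estimate on all their band positions can be found in $O(q^3Tm\log^2q)$ time.*

*Proof.* Group the bad tiles by the class of their lower left corner. There are $O(q^3)$ groups. Suppose $\tau'$ is in an earlier row and a later column of tiles than a bad tile $\tau$. The lower left corner of $\tau'$ has class at least that of the upper right corner of $\tau$, so the two tiles are in different groups. Hence the upper left corners within one group form a monotone sequence.

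Draw a path of unit steps down and right from $(1,1)$ to $(m,m)$ through these corners. Every position in the group's tiles lies on a translate of this path by $(d,-d)$ for some $|d|\le2T$. This proves the count. Each translate is monotone, so Lemma 5.1 evaluates $\hat A\otimes\hat B$ on its band positions in $O(m\log^2q)$ time. □

We choose the densities of the model of $C$ by three rules.

1. In a bad tile, apply Lemma 4.5 to the estimate from Lemma 4.6.
2. In a good tile of class $\pm j$ with $\mu\le2^{j\beta-p}$, set all densities to zero.
3. In any other good tile of class $\pm j$, use the densities saved for this tile and this $j$. If there are none, compute an estimate, apply Lemma 4.5, and save the result.

A good tile of class 0 has mass zero and falls under Rule 2.

**Lemma 4.7 (Reuse).** *The chosen densities satisfy*
$$\max(0,\,D-25\cdot2^\beta\varepsilon H)\le\tilde D\le D.$$
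*Over all rounds, Rule 3 computes each tile $O(h)$ times.*

*Proof.* For Rule 1, the inequalities follow from Lemma 4.5. In a tile of class 0 we have $\tilde D=D=0$. In any other good tile, all heights lie in $[2^{(j-1)\beta},2^{j\beta})$.

Under Rule 2, $D\le\mu\le2^{\beta-p}H\le2^\beta\varepsilon H$. Under Rule 3, the densities were computed in a round with the same $j$. The height of each cell was then at most $2^\beta$ times its present height, and $D$ has not changed. So Lemma 4.5 gives the inequalities.

The mass is the sum of two corner values of $C^\sigma$ minus the other two, so $\mu<2^{j\beta+1}$. Rule 3 therefore requires
$$2^{j\beta-p}<\mu<2^{j\beta+1}.$$
The mass is the same in every round, so only $O(p/\beta)=O(h)$ values of $j$ qualify. □

### 4.4 Computing a good tile

Rule 3 must use much less than constant time per cell. The next lemma lets us read a block in time nearly proportional to its side. Its proof expresses every entry without subtraction, so relative errors stay small.

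**Lemma 4.8.** *Let $R$ be a nonnegative $q$-packed Monge matrix. For any block inside the band, we can compute in $O(q\log q)$ time the code of an array that lies between $(1-2^{-p})^2R$ and $R$ on the positions of the block.*

*Proof.* Restrict $R$ to the block. Find its column minima $c_v\ge0$ by monotone search, and put $R'[u,v]=R[u,v]-c_v$. Define $\delta_j$ and $\pi_j$ for $R'$ as in Lemma 4.2, and find the $\pi_j$ by binary search. They are nondecreasing. Also, $\delta_j(u)\ge0$ for $u\le\pi_j$ and $\delta_j(u)\le0$ for $u>\pi_j$.

Let $v(u)$ be the first column $j$ with $\pi_j\ge u$, or the last column if there is none. Row $u$ of $R'$ is nonincreasing up to $v(u)$ and nondecreasing afterwards. Thus
$$R[u,v]=c_v+R'[u,v(u)]+\sum_j|\delta_j(u)|,$$
where the sum is over the steps between columns $v(u)$ and $v$. Writing $D_R$ for the densities of $R$,
$$|\delta_j(u)|=\begin{cases}|\delta_j(\pi_j)|+\sum_{u\le i<\pi_j}D_R(i,j)&\text{if }u\le\pi_j,\\[2pt]|\delta_j(\pi_j+1)|+\sum_{\pi_j<i<u}D_R(i,j)&\text{if }u>\pi_j.\end{cases}$$

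So every entry is a sum of densities and of some of $O(q)$ further nonnegative numbers. Compute and round those numbers. Use them, the $\pi_j$ (relative to the block), and the density code to index a table that evaluates and rounds all the sums. Each term has then been rounded twice. □

Only $O(1+m/q)$ blocks of $\hat A$ and $\hat B$ are partly inside the band. At the start of each round we encode their entries directly, in $O(mq)$ time.

**Lemma 4.9.** *Over all rounds, Rule 3 takes $O(h\,ma(\log q)/q)$ time to produce the density codes of its blocks.*

*Proof.* If there is only one tile, its lower left corner has class at most 0 and its upper right corner has class at least 0. Rule 3 then never applies. So assume $T<m$.

Consider a good tile. Let $X$ be the interval from the value of $x(\cdot,\cdot)$ at its upper left corner to the value at its lower right corner. This interval does not depend on the round. By monotonicity (Section 5.2), it contains $x(u,v)$ for every position of the tile.

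Let $\hat x(u,v)$ be the least $x\in X$ minimizing $\hat A[u,x]+\hat B[x,v]$. This minimum is finite, and $\hat x$ is also monotone. Compute $\hat x$ along the $O(T/q)$ rows that bound blocks, at a cost of $O((T+|X|)\log q)$ per row.

For each block of the tile, the values of $\hat x$ at its upper left and lower right corners bound an interval $X'$ that contains all its minimizers. Cover $X'$ by $O(1+|X'|/q)$ block intervals. For each of these, obtain the corresponding blocks of $\hat A$ and $\hat B$ from Lemma 4.8 or from the direct encodings. Multiply them by table lookup, and keep the entrywise minimum of the rounded products.

The result $F$ is a minimum over indices that include $\hat x(u,v)$. Since $x(u,v)\in X$, (4) gives $F\le C^\sigma$. In the other direction,
$$F\ge(1-2^{-p})^3(1-\varepsilon)C^\sigma\ge(1-4\varepsilon)C^\sigma.$$
So $F$ is an estimate. One further lookup applies Lemma 4.5 to the whole block.

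Along one diagonal of blocks, the intervals $X'$ overlap only at endpoints. There are $O(T/q)$ such diagonals, so the tile costs
$$O\big((T/q)(T+|X|)\log q\big).$$
Likewise, along one diagonal of tiles the intervals $X$ overlap only at endpoints, so $T+|X|$ sums to $O(m)$. Computing every tile once therefore costs $O(q^7(T/q)m\log q)=O(ma(\log q)/q)$. Lemma 4.7 supplies the factor $O(h)$. □

### 4.5 Assembling the model

Let $\tilde C$ agree with $C$ on $\sigma$ and have the chosen densities. We must provide access to it without visiting the interiors of reused tiles. Set $\tilde D=0$ on improper cells.

Whenever Rule 1 or Rule 3 computes a tile, we store its block codes. These hold $\tilde D$ exactly, because $\tilde D$ is already rounded. We also store the tile's two-dimensional prefix sums of $\tilde D$ at all positions on block sides. This takes a constant number of lookups per such position, which is within the bounds of Lemmas 4.6 and 4.9. Any prefix sum in the tile can then be obtained from three stored values and one lookup.

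In each round, define
$$Z(u,v)=\sum_{i<u,\ j<v}\tilde D(i,j).$$
Sweep the tiles row by row and record $Z$ on their sides, using the stored prefix sums. Ignored tiles and tiles under Rule 2 contribute zero. The sweep takes $O(mq^7)$ time, after which $Z$ is available anywhere in the band in constant time.

The matrix $\tilde C+Z$ has density zero at every proper cell. By Lemma 4.1, it has the form $\gamma'[v]-\alpha'[u]$. We find these two vectors by walking along $\sigma$, where $\tilde C=C$ is known. Thus $\tilde C$ is $q$-packed.

At the root, $T=q^{48}$ is a multiple of $q^5$. If the parameter $q^5$ requires codes, we form them whenever a tile is computed, by re-rounding and concatenating its block codes. This costs constant time per block.

*Proof of Theorem 3.1.* By Lemmas 4.3 and 4.7, $\tilde C$ is a model with parameter $200a^2\,2^\beta\varepsilon$. By (3), this is at most $2^{2\beta}\varepsilon=\varepsilon_y$. This proves Invariant 4.4, so the root produces a $2^{-\beta}$-model.

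Every density of $C$ is at most $4\|C\|$, so (2) gives $C^\sigma\le16a^2\|C\|$. Lemma 4.3 and (3) then give $0\le C-\tilde C\le2^{-\beta}C^\sigma\le\|C\|$. Hence $\|\tilde C\|\le2\|C\|$.

The work at a node of bandwidth $a\ge b=q^{11}$, over all $q^3$ rounds, is as follows.

| Task | Time |
|---|---|
| Tile corners, computed once | $O(q^7m(a/b)\log^2q)$ |
| Staircases and vectors | $O(q^3m(a/b)\log^3q)$ |
| Classes, directory of saved tiles, boundary blocks, assembly | $O(q^3\cdot mq^7)$ |
| Bad tiles | $O(q^3\cdot q^3Tm\log^2q)$ |
| Rule 3 | $O(h\,ma(\log q)/q)$ |

Each entry is $O(ma(\log q)^2/q)$. The bandwidths at one level sum to $2^hb$, and there are $h=O(\log q)$ levels. □

## 5 Notation and terminology

### 5.1 Matrices

Matrices are $m\times m$ with $m\ge2$. Rows are numbered downwards and columns rightwards. A matrix has *bandwidth* $b\ge1$ if its entry at *position* $(u,v)$ is an integer when $|u-v|\le b$ and is $\infty$ otherwise. The finite positions form the *band*. Except in the input, we allow $b\ge m$. A sequence of positions is *monotone* if both coordinates are nondecreasing.

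For $1\le i,j<m$, *cell* $(i,j)$ has its four corners in rows $i,i+1$ and columns $j,j+1$. It is *proper* if all four are in the band. Its *density* is then
$$D(i,j)=M[i,j+1]+M[i+1,j]-M[i,j]-M[i+1,j+1].$$
The positions of a set of cells are their corners. Adding a constant to a row or column changes no density.

A matrix is *Monge* if its densities are nonnegative. Suppose $u<u'$ and $v<v'$, and that $(u,v')$ and $(u',v)$ are in the band. Then so is the rectangle they span, and summing its densities gives
$$M[u,v]+M[u',v']\le M[u,v']+M[u',v].\tag{5}$$

### 5.2 Products and paths

The min-plus product is $(A\otimes B)[u,v]=\min_x(A[u,x]+B[x,v])$. A *path* through $M_1,\dots,M_\ell$ is a sequence $x_0,\dots,x_\ell$ of finite length $\sum_jM_j[x_{j-1},x_j]$. Entries of the product $P$ are shortest-path lengths. If each factor has bandwidth $b$, then $P$ has bandwidth $a=\ell b$.

By (5), replacing two paths by their coordinatewise minimum and maximum does not increase their total length. This has three consequences:

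- $P$ is Monge.
- Every band position has a coordinatewise *least* shortest path.
- This path is nondecreasing as a function of the position.

The last two statements remain true if intermediate indices are confined to given intervals, for the positions that still have a path.

The next lemma is standard [1, 7, 18]. We prove it to show that the logarithms depend on the bandwidth and not on $m$.

**Lemma 5.1.** *Suppose the entries of the factors are available in constant time.*

1. *Given $\alpha$, we can find all products $\alpha\otimes M_1\otimes\dots\otimes M_j$, and a nondecreasing function $r$ with $P^\alpha[r(v),v]=0$, in $O(m\ell\log(2b))$ time.*
2. *Given a monotone sequence of distinct band positions, we can find their entries in $P$ and their least shortest paths in $O(m\ell\log^2(2a))$ time.*

*Proof.* Consider one factor, an interval $U$ of rows with finite labels, and an interval $V$ of columns reachable from them. By (5), the least minimizing row is nondecreasing in the column. Scan every $b$th column, including the first and last, directly. Fill in the rest by bisection, searching only between the minimizers of the solved neighbours. This takes $O((|U|+|V|)\log(2b))$ time. Applying it to each factor and composing the minimizers proves Part 1.

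For Part 2, there are at most $2m$ positions. Solve every $a$th one, including the first and last, by the same procedure started from a single row. Each reaches an interval of $O(\min(a,m))$ indices per layer. Tracing back least minimizers gives its least shortest path. Solve the remaining positions in $O(\log(2a))$ stages of bisection, confining each search between the paths of its solved neighbours. In each stage, the intervals in one layer have total size $O(m)$. □

### 5.3 Codes and tables

Suppose $q^4<w$. To *round* a nonnegative integer is to replace all but its leading $p+1$ bits by zeros. This loses at most a $2^{-p}$ fraction of its value. A rounded number, or the symbol $\infty$, occupies $O(p+\log w)=O(p)$ bits.

The cells of every matrix are cut into aligned $q\times q$ *blocks*, with shorter blocks at the bottom and right borders. The *code* of an array on the cells or positions of a block is the concatenation of its rounded entries. Density codes are padded with zeros to full size and listed in recursive quadrant order, so aligned subblocks occupy consecutive fields.

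A code has $O(q^2p)=O(w(\log q)/q)$ bits. We choose $q_{\min}$ so large that the arguments of each lookup in Section 4 fit together into $\frac12\log_2n$ bits. Each such lookup evaluates a function that is computable in $w^{O(1)}$ time and has $O(w)$ bits of output. There are constantly many functions for each value of $q$, so all tables can be built in $\sqrt n\,w^{O(1)}=O(n)$ time. Tables of the same size give leading bits and field offsets in constant time.

A matrix is *$q$-packed* if each entry, and the density code of each block inside the band, is available in constant time. When $q^4\ge w$, only access to entries is required. An explicitly given matrix can be packed in time linear in its number of finite entries.
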